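# A short proof of lazy training for quantum physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melchor Hernandez and De Palma bound the distance between a quantum physics-informed neural network (QPINN) trained by gradient flow and its linearization, uniformly in time and in the input. We give a short self-contained proof of their theorem, with the same eigenvalue condition, the same decay rate and a smaller error bound. One estimate on the derivatives of the neural tangent kernel (NTK) gives both its concentration and its stability during training. One exact identity then compares the two models at any test point.

## 1. Introduction

Physics-informed neural networks approximate the solution of a partial differential equation by minimizing its residual at finitely many points [2]. We consider the Dirichlet problem

$$
\mathscr Au:=-\sum_{i,j=1}^d\partial_{x_j}\big(a_{ij}\,\partial_{x_i}u\big)=f\ \text{ in }B,\qquad u=g\ \text{ on }\partial B, \tag{1.1}
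$$

where $B\subset\mathbb R^d$ is open, bounded and Lipschitz, and $\mathscr A$ is elliptic with $a_{ij}\in C^1(\overline B)$. In a QPINN, the trial function $u(\Theta,x)$ is an expectation value at the output of a quantum circuit with parameters $\Theta$.

Training is called lazy when the model stays close to its first-order expansion at the initial parameters. This regime was described for classical networks in [3, 4, 5] and for quantum circuits in [6, 7, 8]. Melchor Hernandez and De Palma [1, Theorem 3.2] treat QPINNs at finite width. Their argument estimates in turn a Taylor remainder, the gap between the two training residuals, and the gap between the two parameter trajectories. The last step requires separate bounds for short and long times.

**Our contribution.** We prove their theorem without any of these three estimates.

**Theorem 1.1 (informal statement).** *Consider a QPINN with $m$ qubits, $L$ layers, light cones of sizes $|\mathcal M|,|\mathcal N|$, normalizations $b,b_K$ and $n$ training points. Suppose that the smallest eigenvalue $\lambda^K_{\min}$ of the analytic NTK satisfies the condition of [1]. Then, with probability at least $1-\delta$, the loss decays exponentially. Moreover, at all times and all inputs, $\mathscr Au$ and $u|_{\partial B}$ differ from their linearized counterparts by*

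$$
O\!\left(\frac{nR^2\,d^6L^7m\,|\mathcal M|^3|\mathcal N|}{(\lambda^K_{\min})^2\,b_K^2\,b^3}\right),
$$

*where $R=R(\delta)$ bounds the initial residual.*

Theorem 3.2 is the formal statement, and Corollary 3.1 recovers the bound printed in [1].

The proof treats $\mathscr Au(\Theta,x)$ and $u(\Theta,\hat x)$ alike, as linear functionals of $u(\Theta,\cdot)$. To compare the two models at time $t$, we follow the true flow up to time $s$, follow the frozen kernel from $s$ to $t$, and differentiate in $s$.

Section 2 fixes the setting and Section 3 contains the whole proof. Section 4 applies it to the variational loss. Section 5 relates the argument to earlier work, and Section 6 concludes. Appendix A examines the hypotheses and is not used in the proof. It shows that the regularity assumption of [1], read literally, conflicts with the eigenvalue condition when there is an interior training point. We therefore work under a weaker assumption, which can be satisfied.

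## 2. Preliminaries

### 2.1. Training data

An *observation* is a linear functional on $C^2(\overline B)$. Let $\Phi$ consist of the observations $h\mapsto\mathscr Ah(x)$ for $x\in B$, and $h\mapsto h(\hat x)$ for $\hat x\in\partial B$.

The $n_1$ interior and $n_2$ boundary training points determine $\varphi_1,\dots,\varphi_n\in\Phi$, with $n=n_1+n_2$. The vector $Y\in\mathbb R^n$ lists the corresponding values of $f$ and $g$.

### 2.2. Quantum neural networks

The circuit acts on $m$ qubits and has $p=Lm$ parameters $\Theta=(\theta_1,\dots,\theta_p)$:

$$
U(\Theta,x)=V_L(x)W_L(\Theta)\cdots V_1(x)W_1(\Theta).
$$

The operator $W_\ell$ applies $e^{-\mathrm i\theta_i\mathcal G_i}$ to qubit $k$, where $i=m(\ell-1)+k$ and $\mathcal G_i=\mathcal G_i^\dagger=\mathcal G_i^{-1}$. The operator $V_\ell\in C^2(\overline B)$ is a product of one- and two-qubit gates on disjoint qubits.

Let $\mathcal O_k$ be an observable of qubit $k$ with norm at most $1$, and let $b=b(m)>0$. The model is

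$$
u=\frac1b\sum_{k=1}^mu_k,\qquad u_k(\Theta,x)=\langle0^m|U^\dagger(\Theta,x)\,\mathcal O_k\,U(\Theta,x)|0^m\rangle. \tag{2.1}
$$

For $\varphi\in\Phi$ we write $u^\varphi(\Theta)=\varphi(u(\Theta,\cdot))$, and similarly $u_k^\varphi$.

Since $e^{-\mathrm i\theta\mathcal G_i}=\cos\theta-\mathrm i\,\mathcal G_i\sin\theta$, the function $u_k$ is a trigonometric polynomial in $\Theta$ with coefficients in $C^2(\overline B)$. Hence $\varphi$ commutes with derivatives and expectations in $\Theta$. In each variable, $u_k^\varphi$ is a combination of $1$, $\cos2\theta_i$ and $\sin2\theta_i$. Checking these three functions gives the parameter-shift rule [9]:

$$
\partial_{\theta_i}u_k^\varphi(\Theta)=u_k^\varphi\big(\Theta+\tfrac\pi4e_i\big)-u_k^\varphi\big(\Theta-\tfrac\pi4e_i\big). \tag{2.2}
$$

### 2.3. Light cones

We use the extended light cones of [7]. Put $\mathcal J_k^{L+1}=\{k\}$. Obtain $\mathcal J_k^\ell$ from $\mathcal J_k^{\ell+1}$ by adding every qubit that shares a gate of $V_\ell$ with one of its elements. Set

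$$
\mathcal N_k=\{m(\ell-1)+k':\ 1\le\ell\le L,\ k'\in\mathcal J_k^\ell\},\qquad \mathcal M_i=\{k:\ i\in\mathcal N_k\},
$$

and let $|\mathcal N|=\max_k|\mathcal N_k|$ and $|\mathcal M|=\max_i|\mathcal M_i|$.

When $\mathcal O_k$ is conjugated by the layers $L,L-1,\dots,1$, the gates of layer $\ell$ outside $\mathcal J_k^\ell$ cancel. Thus $u_k^\varphi$ depends only on the $\theta_i$ with $i\in\mathcal N_k$.

### 2.4. The neural tangent kernel

The residual and the loss are $r(\Theta)=(u^{\varphi_a}(\Theta))_{a\le n}-Y$ and $\mathcal L=\frac12\|r\|_2^2$. Define

$$
G(\Theta;\varphi,\psi)=\nabla u^\varphi(\Theta)\cdot\nabla u^\psi(\Theta). \tag{2.3}
$$

Given a normalization $b_K=b_K(m)>0$, the empirical NTK is the matrix $\widehat K_\Theta=b_K^{-1}\big(G(\Theta;\varphi_a,\varphi_{a'})\big)_{a,a'\le n}$.

The parameters follow the gradient flow $\dot\Theta_t=-\eta\nabla\mathcal L(\Theta_t)$ in $\mathbb R^p$. The flow is global, because $\mathcal L$ is smooth and periodic. Let $r_t$ and $J_t$ be the value and the Jacobian of $r$ at $\Theta_t$. For a fixed $\varphi\in\Phi$, put

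$$
G_t=J_tJ_t^T=b_K\widehat K_{\Theta_t},\qquad q_t=J_t\nabla u^\varphi(\Theta_t)=\big(G(\Theta_t;\varphi_a,\varphi)\big)_{a\le n}.
$$

The chain rule gives

$$
\dot\Theta_t=-\eta J_t^Tr_t,\qquad \dot r_t=-\eta G_tr_t,\qquad \frac{d}{dt}u^\varphi(\Theta_t)=-\eta\,q_t\cdot r_t. \tag{2.4}
$$

### 2.5. Linearized model

Let $u^{\varphi,\mathrm{lin}}(\Theta)=u^\varphi(\Theta_0)+\nabla u^\varphi(\Theta_0)\cdot(\Theta-\Theta_0)$. Let $\Theta^{\mathrm{lin}}_t$ be the gradient flow of the corresponding loss, started at $\Theta_0$.

This flow obeys (2.4) with $J_0,G_0,q_0$ in place of $J_t,G_t,q_t$. Its residual is therefore $e^{-\eta tG_0}r_0$, and for invertible $G_0$,

$$
u^{\varphi,\mathrm{lin}}(\Theta_t^{\mathrm{lin}})=u^\varphi(\Theta_0)-q_0\cdot G_0^{-1}\big(I-e^{-\eta tG_0}\big)r_0. \tag{2.5}
$$

We need three assumptions.

**A1.** The learning rate is $\eta=\eta_0/b_K$, with $\eta_0>0$.

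**A2.** The components of $\Theta_0$ are independent and lie in $[0,\pi]$. Moreover, $\mathbb E\,u_k(\Theta_0,x)=0$ for all $k$ and $x$, and $\sup_{\varphi\in\Phi}\mathbb E[u^\varphi(\Theta_0)^2]=1$.

**A3.** There is $S\ge1$ such that $|u_k^\varphi(\Theta)|\le S$ for all $k$, $\Theta$ and $\varphi\in\Phi$.

The first two are assumed in [1]. The third follows from the assumptions of [1] by Lemma 3.1. The analytic NTK is $K=\mathbb E\,\widehat K_{\Theta_0}$, and $\lambda^K_{\min}$ denotes its smallest eigenvalue.

## 3. NTK concentration and lazy training for QPINN

The differential operator enters the proof only through the following lemma. Its hypotheses are the regularity assumptions of [1].

**Lemma 3.1.** *Suppose that $|a_{ij}|\le A_0$ and $|\partial_{x_l}a_{ij}|\le A_1$ on $\overline B$, with $2A_1+4A_0\le1$. Suppose also that, for all $\ell,i,j$,*

$$
\|\partial_{x_i}V_\ell\|_{\mathrm{op}}\le1,\qquad\|\partial_{x_j}\partial_{x_i}V_\ell\|_{\mathrm{op}}\le1\qquad\text{on }\overline B. \tag{3.1}
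$$

*Then A3 holds with $S=d^2L^2$.*

*Proof.* The product $U^\dagger\mathcal O_kU$ has $2L$ factors that depend on $x$. All its factors, and their $x$-derivatives up to order two, have norm at most $1$. The Leibniz rule gives $|u_k|\le1$, $|\partial_{x_i}u_k|\le2L$ and $|\partial_{x_j}\partial_{x_i}u_k|\le4L^2$. Hence $|\mathscr Au_k|\le d^2(2A_1L+4A_0L^2)\le d^2L^2$. ∎

From now on A1–A3 are in force, and

$$
\alpha=\frac{2S|\mathcal M|}{b},\qquad\gamma=4|\mathcal N|\alpha^2=\frac{16S^2|\mathcal M|^2|\mathcal N|}{b^2}. \tag{3.2}
$$

**Lemma 3.2 (Lipschitz bound for the NTK).** *For all $\Theta$, $i$ and $\varphi,\psi\in\Phi$,*

$$
|\partial_{\theta_i}u^\varphi(\Theta)|\le\alpha,\qquad|\partial_{\theta_i}G(\Theta;\varphi,\psi)|\le\gamma. \tag{3.3}
$$

*Proof.* By (2.2) and A3, $|\partial_{\theta_i}u_k^\varphi|\le2S$ and $|\partial_{\theta_i}\partial_{\theta_j}u_k^\varphi|\le4S$. Both derivatives vanish unless $k\in\mathcal M_i$, and the second also vanishes unless $j\in\mathcal N_k$. This gives the first bound, together with

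$$
\sum_j|\partial_{\theta_i}\partial_{\theta_j}u^\varphi|\le\frac{4S|\mathcal M||\mathcal N|}{b}=2|\mathcal N|\alpha.
$$

The product rule applied to (2.3) now gives $|\partial_{\theta_i}G|\le2\cdot\alpha\cdot2|\mathcal N|\alpha=\gamma$. ∎

We recall McDiarmid's inequality [10]. Let $F$ be a function of $p$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\mathbb P(|F-\mathbb EF|\ge\tau)\le2e^{-2\tau^2/(pc^2)}$ for all $\tau>0$.

**Theorem 3.1 (NTK concentration).** *For $0<\delta<1$, let*

$$
g_\delta=\frac{128\,n\sqrt{mL}\,S^2|\mathcal M|^2|\mathcal N|}{b_Kb^2}\sqrt{\log\frac{2n^2}\delta}. \tag{3.4}
$$

*Then $\mathbb P\big(\|\widehat K_{\Theta_0}-K\|_F\ge g_\delta\big)\le\delta/2$.*

*Proof.* On this event, some entry of $G_0$ deviates from its mean by at least

$$
\tau=b_Kg_\delta/n=8\gamma\sqrt{p\log(2n^2/\delta)}.
$$

By (3.3), McDiarmid's inequality applies to each entry with $c=\pi\gamma$. Since $128/\pi^2\ge2$, a union bound gives probability at most $2n^2\big(\delta/(2n^2)\big)^2\le\delta/2$. ∎

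The dynamics is handled by a deterministic lemma, which uses nothing about the circuit beyond (3.3).

**Lemma 3.3 (Comparison with the linearized model).** *Let $R,\mu>0$ and $D=np\alpha\gamma R$. Suppose that*

$$
\|r_0\|_2\le R,\qquad\lambda_{\min}(G_0)>\mu+D/\mu. \tag{3.5}
$$

*Then, for all $t\ge0$ and $\varphi\in\Phi$,*

$$
\begin{gathered}
\|r_t\|_2\le Re^{-\eta\mu t},\qquad
\|\Theta_t-\Theta_0\|_\infty\le\frac{\sqrt n\,\alpha R}\mu\big(1-e^{-\eta\mu t}\big),\\
\big|u^\varphi(\Theta_t)-u^{\varphi,\mathrm{lin}}(\Theta_t^{\mathrm{lin}})\big|\le\frac{2DR}{\mu^2}.
\end{gathered} \tag{3.6}
$$

*Proof.* Rescale time so that $\eta=1$. If $r_0=0$, both flows are constant. Otherwise $r_t$ never vanishes, because it solves the linear equation in (2.4). Put

$$
\kappa=\alpha\sqrt{p/\mu},\qquad\varepsilon=\gamma R\sqrt{p/\mu},\qquad\text{so that}\qquad n\varepsilon\kappa=D/\mu.
$$

We have $\kappa\ge1$, since $\mu\le(G_0)_{11}\le p\alpha^2$.

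*Step 1: the kernel moves by at most $\varepsilon$.* Let $T=\inf\{t\ge0:\lambda_{\min}(G_t)\le\mu\}$, which is positive. For $t<T$ we have $\|\dot\Theta_t\|_2^2=r_t\cdot G_tr_t\ge\mu\|r_t\|_2^2$, and so

$$
-\frac d{dt}\|r_t\|_2=\frac{\|\dot\Theta_t\|_2^2}{\|r_t\|_2}\ \ge\ \sqrt\mu\,\|\dot\Theta_t\|_2\ \ge\ \mu\|r_t\|_2. \tag{3.7}
$$

Integration yields both $\|\Theta_t-\Theta_0\|_2\le R/\sqrt\mu$ and $\|r_t\|_2\le Re^{-\mu t}$. By (3.3), every entry of $G_t-G_0$ and of $q_t-q_0$ has modulus at most $\gamma\|\Theta_t-\Theta_0\|_1\le\varepsilon$.

In particular, $\|G_t-G_0\|_{\mathrm{op}}\le n\varepsilon\le D/\mu$. If $T$ were finite, continuity and (3.5) would give $\lambda_{\min}(G_T)>\mu$, a contradiction. Hence $T=\infty$, which proves the first bound. The second follows by integrating $\|\dot\Theta_t\|_\infty\le\sqrt n\,\alpha\|r_t\|_2$.

*Step 2: interpolation between the two models.* Fix $t$. For $0\le s\le t$, put

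$$
w_s=\big(I-e^{-(t-s)G_0}\big)G_0^{-1}q_0,\qquad\text{so that}\qquad w_t=0,\quad\dot w_s=G_0w_s-q_0.
$$

The function $s\mapsto u^\varphi(\Theta_s)-w_s\cdot r_s$ equals $u^\varphi(\Theta_t)$ at $s=t$. By (2.5), it equals $u^{\varphi,\mathrm{lin}}(\Theta^{\mathrm{lin}}_t)$ at $s=0$. Differentiating it with (2.4), we obtain

$$
u^\varphi(\Theta_t)-u^{\varphi,\mathrm{lin}}(\Theta_t^{\mathrm{lin}})=\int_0^t\big[(G_s-G_0)w_s-(q_s-q_0)\big]\cdot r_s\,ds. \tag{3.8}
$$

Since $(G_0^{-1}J_0)(G_0^{-1}J_0)^T=G_0^{-1}$, we have $\|G_0^{-1}J_0\|_{\mathrm{op}}\le\mu^{-1/2}$. Therefore

$$
\|w_s\|_2\le\|G_0^{-1}J_0\nabla u^\varphi(\Theta_0)\|_2\le\kappa.
$$

By Step 1, the bracket in (3.8) has norm at most $n\varepsilon\kappa+\sqrt n\,\varepsilon\le2D/\mu$, and $\int_0^\infty\|r_s\|_2\,ds\le R/\mu$. This proves the third bound. ∎

It remains to insert the constants.

**Theorem 3.2 (Lazy training for QPINN).** *Assume A1–A3 and let $0<\delta<1$. Put $R=\|Y\|_2+\sqrt{2n/\delta}$ and*

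$$
B_*=\frac{256\,n\,mL\,S^2|\mathcal M|^3|\mathcal N|}{b_Kb^2},\qquad C_*=(\sqrt{n_1}+\sqrt{n_2})\frac{4S|\mathcal M|}{b_Kb}R. \tag{3.9}
$$

*Suppose that*

$$
\lambda_{\min}^K\ge\frac43\Big(g_\delta+\sqrt{4B_*C_*}\Big). \tag{3.10}
$$

*Let $A=\lambda_{\min}^K-g_\delta$ and $\widetilde\lambda=\frac12\big(A+\sqrt{A^2-4B_*C_*}\big)$. Then $\widetilde\lambda\ge\lambda^K_{\min}/4$. With probability at least $1-\delta$, for all $t\ge0$,*

$$
\mathcal L(\Theta_t)\le\frac{R^2}2e^{-2\eta_0\widetilde\lambda t}, \tag{3.11}
$$

$$
\|\Theta_t-\Theta_0\|_\infty\le\frac{C_*}{\widetilde\lambda}\big(1-e^{-\eta_0\widetilde\lambda t}\big), \tag{3.12}
$$

$$
\sup_{\varphi\in\Phi}\big|u^\varphi(\Theta_t)-u^{\varphi,\mathrm{lin}}(\Theta_t^{\mathrm{lin}})\big|\le\frac{64\,nR^2S^3Lm\,|\mathcal M|^3|\mathcal N|}{\widetilde\lambda^2\,b_K^2\,b^3}. \tag{3.13}
$$

*Proof.* Condition (3.10) says that $A-\sqrt{4B_*C_*}\ge\lambda_{\min}^K/4$. Both $A$ and $\sqrt{A^2-4B_*C_*}$ are at least $A-\sqrt{4B_*C_*}$, so $\widetilde\lambda\ge\lambda_{\min}^K/4$. By its definition, $\widetilde\lambda$ satisfies $A=\widetilde\lambda+B_*C_*/\widetilde\lambda$. Comparing (3.9) with (3.2), we find

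$$
b_KB_*\ge16\,np\gamma,\qquad b_KC_*\ge\sqrt n\,\alpha R,\qquad\text{and hence}\qquad b_K^2B_*C_*>D.
$$

By A2, $\mathbb E\|r_0+Y\|_2^2\le n$. Markov's inequality gives $\|r_0\|_2\le R$ outside an event of probability at most $\delta/2$.

Put $\mu=b_K\widetilde\lambda$. By Theorem 3.1, outside another event of probability at most $\delta/2$,

$$
\lambda_{\min}(G_0)\ge b_KA=\mu+\frac{b_K^2B_*C_*}\mu>\mu+\frac D\mu.
$$

Thus (3.5) holds with probability at least $1-\delta$. Since $\eta\mu=\eta_0\widetilde\lambda$ and $\alpha\gamma=32S^3|\mathcal M|^3|\mathcal N|/b^3$, the bounds (3.6) give (3.11)–(3.13). ∎

Now take $S=d^2L^2$, as Lemma 3.1 allows. Then $R,g_\delta,B_*,C_*,\widetilde\lambda$ are exactly the quantities $R(\delta),g(\delta),B,C,\widetilde\lambda_{\min}(\delta)$ of [1, Theorem 3.2]. Condition (3.10) is the hypothesis of that theorem, and (3.11)–(3.12) are its first two conclusions.

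Its third conclusion concerns the pair $\mathcal U(\Theta,z)=(\mathscr Au(\Theta,x),u(\Theta,\hat x))$, where $z=(x,\hat x)$.

**Corollary 3.1.** *In Theorem 3.2, let $S=d^2L^2$ and $b\ge1$. On the same event,*

$$
\begin{aligned}
&\sup_{z\in B\times\partial B,\ t\ge0}\big\|\mathcal U(\Theta_t,z)-\mathcal U^{\mathrm{lin}}(\Theta_t^{\mathrm{lin}},z)\big\|_2\\
&\qquad\le\frac{5\cdot2^9n^2R^2d^{10}}{\widetilde\lambda}\left[1+\frac4{\widetilde\lambda}+\frac{256}{\eta_0\widetilde\lambda^2b_K}\right]\frac{L^{12}m^2|\mathcal M|^5|\mathcal N|^2}{b_K^2\,b^5}\,(1+\log b).
\end{aligned} \tag{3.14}
$$

*Proof.* The variables $u_k^\varphi(\Theta_0)$ are centered and bounded by $S$. Two of them are independent unless $\mathcal N_k\cap\mathcal N_{k'}\ne\emptyset$. For each $k$, this happens for at most $|\mathcal M||\mathcal N|$ indices $k'$. So A2 gives

$$
1\le S^2m|\mathcal M||\mathcal N|/b^2. \tag{3.15}
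$$

Multiply the bound (3.13) by the right side of (3.15), and by $\sqrt2$ to account for the two components. The left side of (3.14) is then at most

$$
\frac{64\sqrt2\,nR^2d^{10}L^{11}m^2|\mathcal M|^4|\mathcal N|^2}{\widetilde\lambda^2\,b_K^2\,b^5}.
$$

This is smaller than the contribution of the term $4/\widetilde\lambda$ alone. ∎

**Remark 3.1.** Theorem 3.2 holds for every $b>0$. The condition $b\ge1$ serves only to handle the factor $1+\log b$, which is negative for $b<1/e$. This condition is a standing assumption in [8]. It is also implicit in [1], whose proof splits the time axis at a positive multiple of $\log b$. For uniform initialization it follows from (3.10), by Proposition A.1.

## 4. The variational formulation

Let $v_1,\dots,v_M\in H_0^1(B)$ have $H^1$ norm at most $1$, and let $\mathcal H_M$ be their span. In $\Phi$, replace the interior observations by

$$
\varphi_v(h)=\sum_{i,j=1}^d\int_Ba_{ij}\,\partial_{x_i}h\,\partial_{x_j}v\,dx,\qquad v\in\mathcal H_M,\quad\|v\|_{H^1}\le1.
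$$

We train on $\varphi_{v_1},\dots,\varphi_{v_M}$, with labels $\int_Bfv_a\,dx$, and on $n_2$ boundary points. Thus $n_1=M$, and $\mathcal L$ is the variational loss of [1].

**Theorem 4.1 (Lazy training for variational QPINN).** *Assume A1 and A2 for this family of observations. Assume also (3.1) and $|a_{ij}|\le A_0$. Then Theorems 3.1 and 3.2 hold with*

$$
S=\max\big\{1,\ 2d^{3/2}A_0\sqrt{\operatorname{vol}(B)}\,L\big\}.
$$

*Proof.* Those theorems use only the linearity of the observations and A1–A3, so it suffices to check A3. We have $|u_k|\le1$ and $|\partial_{x_i}u_k|\le2L$. By the Cauchy–Schwarz inequality,

$$
|\varphi_v(u_k)|\le2LdA_0\sum_j\|\partial_{x_j}v\|_{L^1(B)}\le2d^{3/2}A_0\sqrt{\operatorname{vol}(B)}\,L.\qquad∎
$$

**Remark 4.1.** This is the counterpart of [1, Theorem 4.3]. The hypothesis has the same powers of $m$, $L$, $|\mathcal M|$, $|\mathcal N|$ and $b$. After multiplication by (3.15), the error carries $L^6$ in place of $L^8$.

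We do not reproduce that statement literally, for two reasons. First, the error is linear in $v$, so the supremum must be restricted to a bounded set of test functions. Second, our prefactors in $d$, $A_0$ and $\operatorname{vol}(B)$ are different. They account for the factor $\sqrt d$ in $\sum_j\|\partial_{x_j}v\|_{L^2}\le\sqrt d\,\|\nabla v\|_{L^2}$, and for the boundary observations, which do not scale with $A_0$.

## 5. A comparison with earlier proofs

The closest work is [1], which adapts the method of [7, 8]. The model, the light cones and the form of condition (3.10) come from these papers. McDiarmid's inequality was applied to the quantum NTK by Abedi, Beigi and Taghavi [6].

In [1], concentration and Lipschitz continuity of the kernel are proved separately, block by block. Lemma 3.2 gives both at once because it bounds a row of the Hessian using $|\mathcal M||\mathcal N|$ terms, where [1] uses $|\mathcal M|^2|\mathcal N|$. With the larger count, the Lipschitz bound would be too weak to yield (3.4).

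Step 1 of Lemma 3.3 is known. The continuity argument goes back at least to Du, Zhai, Póczos and Singh [11]. Inequality (3.7) is the continuous-time form of the path-length bound of Oymak and Soltanolkotabi [12]; see also [13, Theorem 5.1].

For the error at a test point, the usual proofs first estimate an intermediate quantity. This is the gap between the training residuals in [5, 14], and also the gap between the parameters in [1, 13, 15]. The splitting of time, and the logarithm it produces, already appear in [14].

Identity (3.8) replaces these steps. It is an instance of classical variation of constants, in the interpolation form associated with Alekseev and Gröbner. Related formulas appear in the perturbative finite-width analysis of [16]. What we add is the observation that this identity, combined with (3.3) and (3.7), proves the whole theorem.

The power of $\widetilde\lambda$ matters here. The left side of (3.14) does not depend on $\eta_0$, which only rescales time. A proof valid for every $\eta_0$ therefore cannot rely on the term of order $\widetilde\lambda^{-3}$. Two choices give the order $\widetilde\lambda^{-2}$:

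- We control the kernel by the Euclidean path length, rather than by (3.12).
- We bound $G_0^{-1}J_0$ as a single operator, rather than bounding $G_0^{-1}$ and $q_0$ separately.

Each choice saves a factor $\mu^{-1/2}$.

## 6. Conclusions

Lazy training of a QPINN follows from the two derivative bounds (3.3) and the identity (3.8). The equation and the encoding of the input enter only through the constant $S$. The same proof therefore covers other linear equations and linear boundary conditions, whenever A1–A3 hold. Verifying (3.10) for a given architecture still requires a lower bound on $\lambda^K_{\min}$, which is a separate problem.

## Appendix A. Remarks on the hypotheses

The first statement uses the reverse Poincaré inequality of [7] and [1, Appendix B], whose short proof we include.

**Proposition A.1.** *Assume A2, A3 and (3.10). If $\Theta_0$ is uniform on $[0,\pi]^p$, then $b>1$.*

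*Proof.* The function $u^\varphi$ is a combination of characters $e^{2\mathrm i\nu\cdot\Theta}$, where $\nu\in\{-1,0,1\}^p$ has at most $|\mathcal N|$ nonzero entries. Parseval's identity gives

$$
\mathbb E\|\nabla u^\varphi\|_2^2\le4|\mathcal N|\,\mathbb E[(u^\varphi)^2]\le4|\mathcal N|.
$$

Hence $4|\mathcal N|\ge b_K\lambda^K_{\min}\ge b_Kg_\delta\ge128|\mathcal N|\sqrt{\log2}/b^2$, and so $b>1$. ∎

Condition (3.1) bounds the derivatives of an entire layer. This severely limits how strongly the circuit can depend on $x$.

**Proposition A.2.** *Under the hypotheses of Lemma 3.1, with $S=d^2L^2$ and $n_1\ge1$, one has $\lambda^K_{\min}<g_\delta$. In particular, (3.10) fails.*

*Proof.* For Hermitian $H$, let $\omega(H)$ be half the diameter of its spectrum. Then $\omega(H)\le\|H\|_{\mathrm{op}}$ and $\|[H,X]\|_{\mathrm{op}}\le2\omega(H)\|X\|_{\mathrm{op}}$. Moreover, $\omega$ is additive over terms acting on disjoint qubits.

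Fix an interior training point $x$, with observation $\varphi$. After adjusting phases, each gate $Q$ of $V_\ell$ is $C^2$ near $x$. Put $H_{Q,i}=-\mathrm iQ^\dagger\partial_{x_i}Q$. Over one layer these operators sum to $-\mathrm iV_\ell^\dagger\partial_{x_i}V_\ell$, so (3.1) gives

$$
\sum_{Q\text{ in }V_\ell}\omega(H_{Q,i})\le1,\qquad\sum_{Q\text{ in }V_\ell}\omega(\partial_{x_j}H_{Q,i})\le2.
$$

Let $h_{k,i}$ and $h_{k,ij}$ be the corresponding sums over the gates, in all layers, that lie in the past light cone of $k$. Each gate lies in at most $|\mathcal M|$ such cones. Thus

$$
h_{k,i}\le L,\qquad\sum_kh_{k,i}\le L|\mathcal M|,\qquad\sum_kh_{k,ij}\le2L|\mathcal M|.
$$

For constant $X$ we have $\partial_{x_i}(Q^\dagger XQ)=-\mathrm i[H_{Q,i},Q^\dagger XQ]$. The Leibniz rule then gives $|\partial_{x_i}u_k|\le2h_{k,i}$ and $|\partial_{x_j}\partial_{x_i}u_k|\le4h_{k,i}h_{k,j}+2h_{k,ij}$. Consequently,

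$$
\sum_k\sup_\Theta|u_k^\varphi|\le d^2L^2|\mathcal M|(2A_1+8A_0)\le2S|\mathcal M|.
$$

By (2.2), $\|\nabla u^\varphi\|_1\le4S|\mathcal M||\mathcal N|/b=2|\mathcal N|\alpha$. Together with (3.3), this gives $\|\nabla u^\varphi\|_2^2\le\gamma/2$. Therefore $b_K\lambda^K_{\min}\le\gamma/2<b_Kg_\delta$. ∎

This obstruction does not affect Theorem 3.2, which needs only A3. The proof of Lemma 3.1 still gives $S=d^2L^2$ if (3.1) is required only of the part of each layer inside each past light cone. It gives $S=d^2|\mathcal N|^2$ if (3.1) is required only of each gate.

**Example A.1.** Take $B=(0,1)$, $\mathscr A=-\frac14\partial_x^2$, $L=1$ and uniform initialization. Let $\mathcal G_k=\sigma_y$, $\mathcal O_k=\sigma_z$ and $V_1(x)=(e^{-\mathrm ix\sigma_y})^{\otimes m}$. Then

$$
u_k=\mathscr Au_k=\cos(2\theta_k+2x).
$$

Assumptions A2 and A3 hold with $b=\sqrt{m/2}$ and $S=|\mathcal M|=|\mathcal N|=1$. With $b_K=1$ and training points $x=\pi/4$ and $\hat x=0$, the analytic NTK is $K=4I$.

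For fixed $Y$ and $\delta$, both $g_\delta$ and $B_*C_*$ are $O(m^{-1/2})$. So (3.10) holds for large $m$, and (3.13) gives an error $O(m^{-1/2})$.
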